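# Nearest-Neighbor Control of Multi-Agent Systems Without a Compass: The Minimal Number of Actions for Memoryless Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many control actions $N$ single integrators in $\mathbb R^m$, $m\ge2$, need for practical consensus when they share no orientation. Every agent applies the same memoryless map to the usual consensus signal, measured in its own body frame. The graph may switch but is always strongly connected, and one error bound must hold for all networks, attitudes and initial states. If the attitudes may drift, however slowly, the minimal number of actions equals the minimal number of open caps of radius $\pi/N$ that cover the unit sphere. This is $N+1$ in the plane and $\Theta(N^{m-1})$ for fixed $m$. A nearest-neighbor law attains the minimum and gives exact consensus in finite time. For constant attitudes the minimal number is still $\Theta(N^{m-1})$, in contrast with the $m+2$ actions known to suffice on a fixed undirected graph. The convergence proof rests on a sharp Gaussian inequality for convex cones.

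## I. Introduction

The linear consensus law tolerates changes in the communication graph [1], and it can be implemented in each agent's own coordinates. Both properties rely on the ability to move in any direction. An agent with a few fixed thrusters has only finitely many velocities, and these turn with its body. It is then natural to ask how many velocities are needed to retain both properties.

The usual finite-valued protocols apply a sign function to each coordinate. They give finite-time consensus on fixed and on switching graphs [2], [3], with a number of actions that is independent of the number $N$ of agents. In $\mathbb R^m$, however, they presuppose common coordinate axes, that is, a compass in the sense of [4]. The Euclidean direction-preserving signum of [5] needs no compass, but it takes infinitely many values.

Action sets of minimal size were studied in [6], [7], where a class of passive systems with $m$ inputs is practically stabilized by choosing the nearest of $m+2$ actions. Almuzakki and Jayawardhana [8] carried this method over to multi-agent systems. On a fixed connected undirected graph, they obtain practical consensus whenever each action set contains zero and surrounds it. Thus $m+2$ actions suffice for every $N$, even if each agent's set has its own constant rotation.

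In this paper we find the minimal number when the graph switches among strongly connected digraphs. Let $k(N,m)$ be the least number of actions with which a common memoryless rule guarantees practical consensus for all such networks and all attitudes. Let $k_c(N,m)$ be the same number for constant attitudes. We prove that

$$
k(N,m)=\kappa_m(\pi/N),\qquad k_c(N,m)=\Theta(N^{m-1})\quad\text{for fixed } m\ge 2,
$$

where $\kappa_m(r)$ is the least number of open caps of radius $r$ covering the unit sphere of $\mathbb R^m$. The lower bounds hold for arbitrary rules, so nearest-neighbor control is optimal in the first problem and optimal in order in the second. We also treat the law of [8], which has a rest action, under a dwell-time condition.

Two ingredients have planar precedents. The angle $\pi/N$ is critical for linear cyclic pursuit with a common offset angle [9], and the perimeter of the convex hull is a known Lyapunov function for gathering [10]. Angular errors have also been studied for robots that all see one another [11]. We replace the perimeter by the Gaussian width, and show that $\pi/N$ is the critical heading error at unit speed in every dimension, over all strongly connected switching graphs. The lower bound for constant attitudes uses a separate winding-number argument. To our knowledge, the growth of the required number of actions with $N$ has not been established before.

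Section II states the problem. Section III proves the upper and lower bounds. Section IV gives an explicit example in which the controller of [8] diverges under slow switching, and Section V concludes.

## II. Preliminaries and Problem Formulation

**Notation:** Throughout, $m\ge2$, $N\ge2$ and $\theta:=\pi/N$. Distances on the unit sphere $\mathbb S^{m-1}$ are angles, written $\angle(\cdot,\cdot)$. The fraction of the sphere occupied by a cap of radius $r$ is $\sigma_m(r)$. The closed ball of radius $r$ about the origin is $\mathbb B_r$. The standard Gaussian measure on any Euclidean space is $\gamma$, and $\Phi$ is the standard normal distribution function. For $x=(x_1,\dots,x_N)$ we put $\operatorname{diam}x:=\max_{i,j}\|x_i-x_j\|$. When a plane is identified with $\mathbb C$, we write $\omega:=e^{2\mathrm i\theta}$, so that

$$
\omega^{\pm1}-1=2\sin\theta\; e^{\pm \mathrm i(\pi/2+\theta)}. \tag{1}
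$$

### A. Multi-Agent Consensus in Body Frames

A matrix $A=(a_{ij})$ is *admissible* if its entries lie in $\{0\}\cup[1,\infty)$ and its digraph is strongly connected. A *network* is a piecewise constant function $A(t)$ with admissible values. The consensus signal of agent $i$ is

$$
\eta_i=\eta_i(x):=\sum_j a_{ij}(t)(x_j-x_i).
$$

The *attitude* of agent $i$ is a measurable function $R_i(t)\in SO(m)$. A *rule* is a Borel map $\psi:\mathbb R^m\to\mathcal U$, where $\mathcal U\subset\mathbb R^m$ is finite. Each agent measures and acts in its body frame, so that $\dot x_i=R_i\psi(R_i^\top\eta_i)$. As in [8], we use the agent-wise Krasovskii regularization

$$
\dot x_i\in R_iF(R_i^\top\eta_i),\qquad F(\eta):=\operatorname{conv}\{u\in\mathcal U:\eta\in Z_u\},\qquad Z_u:=\overline{\psi^{-1}(u)}. \tag{2}
$$

The map $F$ is bounded and upper semicontinuous, with nonempty compact convex values. We use the standard convergence, measurable selection and viability theorems for such maps [12].

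**Definition 1.** A rule is *reliable* if there is $\rho<\infty$ such that $\limsup_{t\to\infty}\operatorname{diam}x(t)\le\rho$ for all networks, all attitudes and all solutions of (2). It is *reliable for constant attitudes* if this holds whenever the $R_i$ are constant. The least values of $\operatorname{card}(\mathcal U)$ in these two cases are $k(N,m)$ and $k_c(N,m)$.

The rule may depend on $N$. As in [8], consensus concerns relative positions only.

### B. Nearest-Neighbor Map

For a finite set $\mathcal U_i$, let $\phi_i(\eta):=\arg\min_{u\in\mathcal U_i}\|u-\eta\|$. The nearest-neighbor law is

$$
\dot x_i\in R_i\operatorname{conv}\phi_i(R_i^\top\eta_i). \tag{3}
$$

Since $\phi_i$ has a closed graph, (3) contains the regularization of every selection of $\phi_i$.

The *covering radius* of a finite set $\mathcal V\subset\mathbb S^{m-1}$ is $\max_{\|e\|=1}\min_{v\in\mathcal V}\angle(v,e)$. For a unit vector $e$ and $0<\alpha<\pi/2$, put

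$$
H_\alpha(e):=\operatorname{conv}\{v\in\mathbb S^{m-1}:\angle(v,e)\le\alpha\}=\{v\in\mathbb B_1:\langle v,e\rangle\ge\cos\alpha\}.
$$

Let $\mathcal V_i\subset\mathbb S^{m-1}$ have covering radius at most $\alpha$. Then solutions of (3) satisfy $\|\dot x_i\|\le1$ and

$$
\|\eta_i\|>\delta\ \Longrightarrow\ \dot x_i\in H_\alpha(\eta_i/\|\eta_i\|). \tag{4}
$$

Here $\delta=0$ if $\mathcal U_i=\mathcal V_i$, and $\delta=1/(2\cos\alpha)$ if $\mathcal U_i=\mathcal V_i\cup\{0\}$.

### C. Gaussian Width

Our Lyapunov function is

$$
W(x):=\int\max_i\langle x_i,y\rangle\,d\gamma(y)=-\int\min_i\langle x_i,y\rangle\,d\gamma(y).
$$

It is Lipschitz and translation invariant, and

$$
\frac{\operatorname{diam}x}{\sqrt{2\pi}}\le W(x)\le\sqrt{2\ln N}\,\operatorname{diam}x. \tag{5}
$$

The first inequality follows by keeping only two agents. The second is the usual bound on the maximum of $N$ centered Gaussian variables.

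**Lemma 1** ([13]; see also [14, Theorem 1]). *For every closed convex set $K$ and every $t\ge1$,*

$$
\Phi^{-1}(\gamma(tK))\ge t\,\Phi^{-1}(\gamma(K)).
$$

The cited theorem states that $\Phi^{-1}(\gamma(aK+bK'))\ge a\Phi^{-1}(\gamma(K))+b\Phi^{-1}(\gamma(K'))$ for convex $K,K'$ and $a,b>0$ with $a+b\ge1$. Lemma 1 is the case $K'=K$, $a=b=t/2$.

## III. Main Results

We begin with three lemmas. The first two control the derivative of $W$. The third is used in the lower bound for constant attitudes.

**Lemma 2.** *Let $0<\alpha<\pi/2$ and $\lambda:=\sqrt{\pi/2}\,\sin\alpha$. Let $C\subset\mathbb R^m$ be a closed convex cone, and let $e$ be a unit vector with $\langle e,y\rangle\ge0$ on $C$. Then, for every $v\in H_\alpha(e)$,*

$$
\int_C\langle v,y\rangle\,d\gamma(y)\ \ge\ \lambda\Big(\gamma(C)-\frac{\alpha}{\pi}\Big). \tag{6}
$$

**Proof.** By linearity, we may assume that $v=e\cos\beta+f\sin\beta$, where $0\le\beta\le\alpha$ and $f$ is a unit vector orthogonal to $e$. We first reduce the problem to the plane by Ehrhard's symmetrization [15].

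Let $K:=\{z\in e^\perp:e+z\in C\}$. The section of $C$ at height $t>0$ is $tK$. Put $s(t):=\Phi^{-1}(\gamma(tK))\in[-\infty,\infty]$. Among subsets of $e^\perp$ of measure $\gamma(tK)$, the half-space $\{\langle f,z\rangle<s(t)\}$ minimizes the integral of $\langle f,z\rangle$. With $E:=\{(t,s):t>0,\ s<s(t)\}$, Fubini's theorem gives

$$
\int_C(\langle v,y\rangle-\lambda)\,d\gamma\ \ge\ \int_E(t\cos\beta+s\sin\beta-\lambda)\,d\gamma. \tag{7}
$$

By Lemma 1, $s(at)\ge a\,s(t)$ for $a\ge1$, so $aE\subset E$. Hence each ray from the origin meets $E$ in a possibly empty tail.

Write $t=r\sin\vartheta$ and $s=-r\cos\vartheta$ with $0<\vartheta<\pi$. Then $d\gamma=\frac1{2\pi}\,d\vartheta\,d\mu(r)$, where $d\mu=re^{-r^2/2}dr$ is a probability measure with mean $\sqrt{\pi/2}$. The integrand on the right of (7) is $r\sin(\vartheta-\beta)-\lambda$. As a function of $r$, it is either negative throughout or changes sign once, from negative to positive. Its integral over $(r_0,\infty)$ is therefore smallest at $r_0=0$ or at $r_0=\infty$. Thus (7) is at least

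$$
\frac{\sqrt{\pi/2}}{2\pi}\int_0^\pi\min\{\sin(\vartheta-\beta)-\sin\alpha,\ 0\}\,d\vartheta .
$$

The integrand is nonzero exactly when $\vartheta-\beta\in(-\beta,\alpha)\cup(\pi-\alpha,\pi-\beta)$. The integral therefore equals

$$
2(\cos\beta-\cos\alpha)-2\alpha\sin\alpha\ \ge\ -2\alpha\sin\alpha .
$$

So (7) is at least $-\lambda\alpha/\pi$, which is (6). $\square$

Equality holds for the wedge $0\le\vartheta\le2\alpha$ with $\beta=\alpha$.

**Lemma 3.** *Let $x(\cdot)$ be Lipschitz and let a network be given. For almost every $t$ with $\operatorname{diam}x(t)>0$, there are a set $I$ of agents and closed convex cones $C_i$, $i\in I$, such that*

$$
\sum_{i\in I}\gamma(C_i)=1,\qquad \frac{d}{dt}W(x(t))=-\sum_{i\in I}\int_{C_i}\langle\dot x_i,y\rangle\,d\gamma(y). \tag{8}
$$

*Moreover, each $i\in I$ has $\eta_i\ne0$, and there is an agent $j$ with $x_j\ne x_i$ and*

$$
\langle\eta_i,y\rangle\ge\langle x_j-x_i,y\rangle\ge0\qquad\text{for all }y\in C_i. \tag{9}
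$$

**Proof.** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, for almost every $t$, all velocities exist and agents at the same position have the same velocity. Fix such a $t$.

Let $p$ be a vertex of $\operatorname{conv}\{x_1,\dots,x_N\}$. The agents located at $p$ form a proper subset of all agents. By strong connectivity, one of them, say $i$, has $a_{ij}\ge1$ for some $j$ with $x_j\ne p$. Choose one such $i$ for each vertex, let $I$ be the set of chosen agents, and put

$$
C_i:=\{y:\langle x_l-x_i,y\rangle\ge0\text{ for all }l\}.
$$

Then (9) holds. Since $p$ is a vertex, $C_i$ has interior points. At these points $\langle x_j-x_i,y\rangle>0$, so $\eta_i\neq0$.

Almost every $y$ lies in the interior of exactly one $C_i$. For such $y$, the function $\min_l\langle x_l,y\rangle$ has time derivative $\langle\dot x_i,y\rangle$ at $t$. Dominated convergence gives (8). $\square$

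The next lemma is a version of a classical argument with the translation operator [16].

**Lemma 4.** *Let $G$ be a bounded upper semicontinuous map on $\mathbb R^2$ with nonempty compact convex values in $\mathbb R^2$. Suppose that every solution of $\dot\eta\in-G(\eta)$ enters the disc $\{\|\eta\|<\ell\}$. Let $g_n$ be smooth maps with $g_n(\eta)\in\operatorname{conv}G(\eta+\mathbb B_{1/n})$. Let $\Gamma$ be a closed curve in $\{\|\eta\|>\ell\}$ that winds once around the origin. Then, for large $n$, $g_n$ does not vanish on $\Gamma$ and has winding number $1$ along it.*

**Proof.** For each $r$ there is $T(r)>0$ such that, for all large $n$, every solution of $\dot\eta=-g_n(\eta)$ starting in $\mathbb B_r$ enters the disc before time $T(r)$. Otherwise, a sequence of such solutions would converge locally uniformly to a solution of the inclusion that never enters it.

Let $M$ bound $G$. For large $n$, excursions from the disc last at most $T(\ell)$, so a solution that has entered it remains in $\mathbb B_{\ell+MT(\ell)}$. Fix $r>\ell+MT(\ell)$ with $\Gamma\subset\mathbb B_r$, and let $X_t$ be the flow of $-g_n$.

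If $\|\eta\|=r$, then $\|X_t(\eta)\|<r$ for all $t\ge T(r)$. So $\eta$ is neither stationary nor periodic. Hence $(\eta-X_t(\eta))/t$, for $0\le t\le T(r)$, is a nonvanishing homotopy on this circle, equal to $g_n$ at $t=0$. At $t=T(r)$ it has winding number $1$, since $\|X_t(\eta)\|<\|\eta\|$.

Finally, $g_n$ has no zero with $\ell\le\|\eta\|\le r$, because such a zero would be a solution that never enters the disc. The winding number along $\Gamma$ is therefore also $1$. $\square$

### A. Consensus With Covering Radius Below $\pi/N$

In this subsection the agents may have different action sets, and the $R_i(t)$ may be any orthogonal matrices. For $0<\alpha<\pi/N$, put

$$
c:=\sqrt{\pi/2}\,\sin\alpha\,\Big(1-\frac{N\alpha}{\pi}\Big)>0 .
$$

**Proposition 1.** *Let each $\mathcal U_i\subset\mathbb S^{m-1}$ have covering radius at most $\alpha<\pi/N$. For every network and all attitudes, every solution of (3) satisfies $x_1(t)=\dots=x_N(t)$ for all $t\ge W(x(0))/c$.*

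**Proof.** Consider a time at which Lemma 3 applies. By (4) and (9), Lemma 2 applies to each $i\in I$, with $e=\eta_i/\|\eta_i\|$ and $v=\dot x_i$. Therefore

$$
\dot W\le-\lambda\sum_{i\in I}\Big(\gamma(C_i)-\frac\alpha\pi\Big)\le-\lambda\Big(1-\frac{N\alpha}{\pi}\Big)=-c .
$$

This holds almost everywhere on $\{W>0\}$. So $W$ reaches zero by time $W(x(0))/c$ and stays there. $\square$

If the rest action is added, as in [8], an agent at a vertex of the convex hull may stand still. We then obtain practical consensus under a dwell time that is independent of the initial state.

**Proposition 2.** *Let $\mathcal U_i=\mathcal V_i\cup\{0\}$, where each $\mathcal V_i\subset\mathbb S^{m-1}$ has covering radius at most $\alpha<\pi/N$. Let $\mathcal A$ be a finite set of admissible matrices. There are $\tau,\rho>0$, depending only on $m$, $\alpha$ and $\mathcal A$, with the following property. For all attitudes and all networks with values in $\mathcal A$ and dwell time at least $\tau$, every solution of (3) satisfies $\limsup_{t\to\infty}\operatorname{diam}x(t)\le\rho$.*

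**Proof.** We claim that there is $\tau$ such that

$$
W(x(T))\le W(x(0))-cT/2 \tag{10}
$$

whenever $T\ge\tau$, the matrix is constant on $[0,T)$, and $\operatorname{diam}x(0)\ge3T$.

The claim implies the proposition. Divide time into switch-free intervals with lengths in $[\tau,2\tau]$. An interval that starts with diameter at least $6\tau$ lowers $W$ by at least $c\tau/2$. Any other interval ends with diameter at most $10\tau$. By (5), eventually $W\le w:=10\tau\sqrt{2\ln N}$ at all endpoints, and we can take $\rho=\sqrt{2\pi}\,w+4\tau$.

Suppose that the claim fails along $T_n\to\infty$. We may assume that the matrix is the same for all $n$. Dividing space and time by $T_n$, we obtain curves $x^n$ on $[0,1]$ with speeds at most $1$. They satisfy (4) with $\delta/T_n$ in place of $\delta$, and

$$
\operatorname{diam}x^n(0)\ge3,\qquad W(x^n(1))-W(x^n(0))>-c/2. \tag{11}
$$

Pass to a subsequence along which $x^n-x^n(0)$ converges uniformly to a Lipschitz curve $\xi$, and each difference $x_j^n(0)-x_i^n(0)$ either converges or tends to infinity in norm. Convergence of this difference is an equivalence relation on the agents. Choose configurations $b^n$ with $b^n-x^n(0)\to0$ such that $b^n_j-b^n_i$ is independent of $n$ for equivalent $i,j$. Put $z^n(t):=b^n+\xi(t)$. Then $z^n-x^n\to0$ uniformly, and $\operatorname{diam}z^n(t)>0$ for large $n$.

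Along a further subsequence, each $\eta_i(b^n)$ either converges or tends to infinity with a convergent direction. Fix a time $t$ at which $\xi$ is differentiable and Lemma 3 applies to every $z^n$. Almost every $t$ qualifies. Denote the resulting sets and cones by $I_n$ and $C_i^n$. We show that

$$
\int_{C_i^n}\langle\dot\xi_i(t),y\rangle\,d\gamma\ \ge\ \lambda\Big(\gamma(C^n_i)-\frac\alpha\pi\Big)-o(1),\qquad i\in I_n. \tag{12}
$$

There are two cases for each agent.

- Suppose that $\eta_i(z^n(t))\to0$. Nonzero distances in $z^n(t)$ are bounded away from zero, because each is constant in $n$ or tends to infinity. By (9), $C_i^n$ lies within an angle $o(1)$ of a hyperplane. So $\gamma(C_i^n)$ and the integral both tend to zero, and (12) holds.
- Otherwise, the direction of $\eta_i(z^n(t))$ converges to a unit vector $e$. Let $\varepsilon>0$. For $s$ near $t$ and large $n$, the vector $\eta_i(x^n(s))$ has norm above $\delta/T_n$ and direction within $\varepsilon$ of $e$. Hence $\langle\dot x_i^n(s),e\rangle\ge\cos\alpha-\varepsilon$. Integrating and passing to the limit gives $\dot\xi_i(t)\in H_\alpha(e)$. Thus $\dot\xi_i(t)$ is within $o(1)$ of the set $H_\alpha$ for the direction of $\eta_i(z^n(t))$, and Lemma 2 gives (12).

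Summing (12) gives $\limsup_n\frac d{dt}W(z^n(t))\le-c$. These derivatives are uniformly bounded, so Fatou's lemma yields

$$
\limsup_n\,[W(z^n(1))-W(z^n(0))]\le-c .
$$

Since $W$ is Lipschitz, this contradicts (11). $\square$

If $\eta_i$ is multiplied by a gain $\Lambda>0$ in (3), rescaling space and time replaces $\tau$ and $\rho$ by $\tau/\Lambda$ and $\rho/\Lambda$. Any positive dwell time and accuracy can thus be accommodated with the same actions.

### B. Lower Bound for Drifting Attitudes

We now consider arbitrary rules, whose actions may have different lengths.

**Proposition 3.** *Let $\psi:\mathbb R^m\to\mathcal U$ be a rule. Suppose that some unit vector $e$ satisfies $\angle(u,e)\ge\pi/N$ for all nonzero $u\in\mathcal U$. For every $r_0>0$ there are a fixed directed ring with unit weights, Lipschitz attitudes with angular speed at most $\max_{u\in\mathcal U}\|u\|/r_0$, and a solution of (2) with $\operatorname{diam}x(t)\ge r_0$ for all $t\ge0$.*

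**Proof.** Write $\mathbb R^m=\mathbb C\oplus\mathbb R^{m-2}$, and let $P$ be the projection onto $\mathbb C$. Let $u:=\psi(2r_0\sin\theta\,e)$ and $\beta:=\angle(u,e)\in[\theta,\pi]$, with $\beta:=\theta$ if $u=0$. There are $Q\in SO(m)$ and $s\in\{1,-1\}$ with

$$
Qe=\exp\big(\mathrm is(\pi/2+\theta)\big),\qquad Qu=\|u\|\exp\big(\mathrm is(\pi/2+\theta-\beta)\big).
$$

Indeed, an orthogonal $Q$ exists for $s=1$. If its determinant is $-1$, compose it with complex conjugation and take $s=-1$.

Let agent $j$ have the single neighbor $j+s$ modulo $N$. We seek a solution

$$
x_j=r\,e^{\mathrm i\chi}\omega^j+z,\qquad z\in\mathbb R^{m-2},
$$

where $R_j$ is $Q$ followed by the rotation of $\mathbb C$ through $\chi+2j\theta$. By (1), every agent measures $R_j^\top\eta_j=2r\sin\theta\,e$. So (2) holds provided that

$$
\dot r+\mathrm i\,r\dot\chi=PQw,\qquad \dot z=Qw-PQw,\qquad w\in F(2r\sin\theta\,e). \tag{13}
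$$

The real part of the first equation is a scalar differential inclusion for $r$. At $r=r_0$, its right-hand side contains

$$
\operatorname{Re}PQu=\|u\|\sin(\beta-\theta)\ge0 .
$$

By the viability theorem, it has a solution that stays in $[r_0,\infty)$. Select a corresponding measurable $w(t)$ and integrate (13) to obtain $\chi$ and $z$. Then $\operatorname{diam}x\ge r\ge r_0$ and $|\dot\chi|\le\max_{u\in\mathcal U}\|u\|/r_0$. $\square$

Each agent here has only one neighbor. The obstruction therefore also applies to common memoryless protocols that process their neighbors' relative positions separately.

### C. Lower Bound for Constant Attitudes

With constant attitudes, the heading errors can no longer be kept pointing outward by turning the agents. We show that switching alone still forces $\Omega(N^{m-1})$ actions.

**Proposition 4.** *Let $N\ge5$ and $\operatorname{card}(\mathcal U)<1/\sigma_m(2\pi/N)$.*

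1. *No rule with values in $\mathcal U$ is reliable for constant attitudes.*
2. *Suppose also that $0\in\operatorname{int}\operatorname{conv}\mathcal U$, and let $\mathcal U_i=\mathcal U$ for all $i$. There are constant attitudes and at most three admissible matrices with the following property. For every $L>0$, some periodic switching among these matrices, with dwell time at least $L$, admits a solution of (3) with $\operatorname{diam}x(t)\ge L$ for all $t$.*

*If $N$ is even and attitudes in $O(m)$ are allowed, both statements hold with undirected graphs only.*

**Proof.** Choose $\varepsilon>0$ so small that $\beta:=\theta+\varepsilon$ satisfies $4\beta<\pi$ and $\operatorname{card}(\mathcal U)\,\sigma_m(2\beta)<1$. Suppose that $\psi$ is reliable for constant attitudes, with bound $\rho$. Fix $\ell>4\rho/\sin\varepsilon$, and put $\Omega:=\{\ell<\|\eta\|<2\ell\}$.

*Step 1: one action serves two distant directions.* The finitely many closed sets $Z_u$ cover $\mathbb R^m$, so their interiors have dense union. The closures of the radial projections of the sets $\Omega\cap\operatorname{int}Z_u$ therefore cover the sphere. One of them has normalized measure above $\sigma_m(2\beta)$.

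By the spherical isodiametric inequality [17], a measurable set of diameter at most $4\beta<\pi$ has measure at most $\sigma_m(2\beta)$. So there are an action $u^*$ and points $\eta',\eta''\in\Omega\cap\operatorname{int}Z_{u^*}$ with

$$
d:=\angle(\eta',\eta'')>4\beta .
$$

Let $\Pi\cong\mathbb C$ be a plane through the origin containing both points, and let $P$ be the orthogonal projection onto it. Let $D_u$ be the interior of $Z_u\cap\Pi$ relative to $\Pi$. The closures $\overline{D_u}$ cover $\Pi$. Define

$$
G(\eta):=\operatorname{conv}\{Pu:\eta\in\overline{D_u}\}\subset PF(\eta),\qquad \eta\in\Pi .
$$

Choose a Borel map $g$ with $g(\eta)\in\{Pu:\eta\in\overline{D_u}\}$ that equals $Pu^*$ near $\eta'$ and near $\eta''$. Let $g_n$ be its mollification at scale $1/n$. Let $\Gamma$ be a closed curve in $\Pi\cap\Omega$ through $\eta'$ and $\eta''$ whose argument increases monotonically by $2\pi$.

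*Step 2: the winding number of $g_n$ along $\Gamma$ is one.* Let $R_j$ act as multiplication by $\omega^j$ on $\Pi$ and as the identity on $\Pi^\perp$. Take the ring with weights $a_{j,j+1}=a$ and $a_{j,j-1}=b$, and consider the configurations

$$
x_j=\omega^j\zeta+z,\qquad \zeta\in\Pi,\quad z\in\Pi^\perp .
$$

Their diameter is at least $|\zeta|$. All agents measure the same body-frame signal

$$
\eta=a(\omega-1)\zeta+b(\omega^{-1}-1)\zeta. \tag{14}
$$

Hence every curve with $\dot\zeta+\dot z\in F(\eta)$ gives a solution of (2).

For $a=b=1$, we have $\eta=-q\zeta$ with $q=4\sin^2\theta$. By measurable selection, every solution of $\dot\eta\in-qG(\eta)$ arises from a solution of (2). It therefore satisfies $\limsup|\eta|\le4\rho<\ell$. After rescaling time, Lemma 4 shows that $g_n$ has winding number $1$ along $\Gamma$ for large $n$.

*Step 3: on each sector, the projected actions lie in an open half-plane.* For a unit vector $\nu\in\Pi$, put

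$$
\Sigma(\nu):=\{\eta\in\Pi\cap\Omega:\angle(\eta,\nu)<\pi/2-\beta\}.
$$

We claim that

$$
0\notin\operatorname{conv}\{Pu:D_u\cap\Sigma(\nu)\ne\emptyset\}. \tag{15}
$$

Otherwise, Carathéodory's theorem gives at most three actions $u_s$, points $\eta^s\in D_{u_s}\cap\Sigma(\nu)$ and numbers $\mu_s>0$ with $\sum_s\mu_sPu_s=0$.

Put $\zeta_0:=-\tfrac12\ell\sin\varepsilon\;\nu$ and $p_\pm:=(\omega^{\pm1}-1)\zeta_0$. By (1), the vectors $p_\pm$ lie on opposite sides of $\nu$, at angle $\pi/2-\theta$ from it, and have length at most $\ell\sin\varepsilon$. Each $\eta^s$ lies between them, at distance at least $\ell\sin\varepsilon$ from both lines $\mathbb Rp_\pm$. Consequently,

$$
\eta^s=a_sp_++b_sp_-\qquad\text{with } a_s,b_s\ge1 ,
$$

and these weights are admissible.

Start at $\zeta_0$. For each $s$ in turn, use the weights $(a_s,b_s)$ for a time $h\mu_s$ and move with $\dot\zeta+\dot z=u_s$. For small $h>0$, the signal (14) stays in the open set $D_{u_s}$ throughout phase $s$, so this is a solution of (2). After one cycle, $\zeta$ is back at $\zeta_0$. Repeating the cycle gives, for small $h$,

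$$
\operatorname{diam}x(t)\ge|\zeta_0|/2>\rho\qquad\text{for all }t .
$$

This contradicts reliability and proves (15).

Since $\Sigma(\nu)$ is open in $\Pi$, it meets $\overline{D_u}$ only if it meets $D_u$. By (15), the values of $g$ on $\Sigma(\nu)$ lie in an open half-plane bounded by a line through the origin. For large $n$, the same holds for $g_n$ on any given compact subset of $\Sigma(\nu)$.

*Step 4: the winding number is zero.* The points $\eta'$ and $\eta''$ cut $\Gamma$ into two arcs of angular lengths $d$ and $2\pi-d$. Both are less than $2\pi-4\beta$. Halve each arc. Each half has angular length less than $\pi-2\beta$, so it lies in some $\Sigma(\nu)$.

By Step 3, for large $n$, the argument of $g_n$ changes by less than $\pi$ in absolute value along each half. So it changes by less than $2\pi$ along each arc. But $g_n(\eta')=g_n(\eta'')=Pu^*$, so the change along each arc is a multiple of $2\pi$, and hence zero. This contradicts Step 2 and proves statement 1.

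*Proof of statement 2.* Repeat Step 1, with any $\ell>0$, for the closed cones

$$
Z_u:=\{\eta:\langle u-u',\eta\rangle\ge0\text{ for all }u'\in\mathcal U\}.
$$

Choose $\eta'$ outside all hyperplanes $(u-u')^\perp$, $u\ne u'$. None of them then contains $\Pi$, so $u$ is the unique maximizer of $\langle\cdot,\eta\rangle$ over $\mathcal U$ when $\eta\in D_u$.

Since $0\in\operatorname{int}\operatorname{conv}\mathcal U$, the quantity $\langle g(\eta),\eta\rangle=\max_u\langle u,\eta\rangle$ is at least a positive multiple of $\|\eta\|$. Thus $\langle g_n(\eta),\eta\rangle>0$ on $\Gamma$ for large $n$, and the winding number is $1$. By Step 4, (15) must fail for some $\nu$.

Step 3 now constructs a motion with periodic $\zeta$, whose signal stays in a compact subset of $D_{u_s}$ during phase $s$. Multiply space and time by a factor $\Lambda$. The action nearest to $\Lambda\eta$ maximizes $\Lambda\langle u,\eta\rangle-\|u\|^2/2$, so it is $u_s$ throughout phase $s$ when $\Lambda$ is large. The scaled motion therefore solves (3). Its dwell time and diameter are proportional to $\Lambda$.

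*Undirected graphs.* The ring with $a=b=1$ in Step 2 is already undirected, so only Step 3 needs a change. Let $N$ be even. Let $T_\pm$ be the reflections of $\Pi$ in the lines at angles $\pm\theta$ from $\zeta_0$, extended by the identity on $\Pi^\perp$. They generate a dihedral group of order $N$.

For each element $R$ of this group, place an agent with attitude $R$ at $R\zeta+z$. Join it to $RT_+$ with weight $a$ and to $RT_-$ with weight $b$. Since $T_\pm$ are involutions, this is an undirected cycle. Every agent measures $a(T_+\zeta-\zeta)+b(T_-\zeta-\zeta)$, which agrees with (14) at $\zeta=\zeta_0$. The rest of Step 3 applies unchanged. $\square$

### D. The Minimal Number of Actions

**Theorem 1.** *Consider the system (2) and Definition 1, with $m\ge2$. For every $N\ge2$,*

$$
k(N,m)=\kappa_m(\pi/N),
$$

*and a nearest-neighbor law attains this minimum with exact consensus in finite time. For every $N\ge5$,*

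$$
\frac1{\sigma_m(2\pi/N)}\ \le\ k_c(N,m)\ \le\ k(N,m)\ \le\ \frac1{\sigma_m(\pi/(2N))}. \tag{16}
$$

*Thus both numbers are $\Theta(N^{m-1})$ for fixed $m$. In the plane, $k(N,2)=N+1$, and $N/2\le k_c(N,2)\le N+1$ for $N\ge5$.*

**Proof.** By compactness, the centers of a covering by open caps of radius $\theta$ have covering radius less than $\theta$. Proposition 1 gives $k\le\kappa_m(\theta)$. Conversely, by Proposition 3, the open caps of radius $\theta$ about the directions of the nonzero actions of a reliable rule must cover the sphere. So $k\ge\kappa_m(\theta)$.

The first inequality in (16) is Proposition 4, and the second follows from the definitions. For the third, take a maximal set of points with pairwise distances at least $\theta$. The open caps of radius $\theta$ about them cover the sphere, and those of radius $\theta/2$ are disjoint.

Finally, $\sigma_m(r)$ is proportional to $\int_0^r\sin^{m-2}s\,ds$, which is of order $r^{m-1}$. In the plane, $\sigma_2(r)=r/\pi$, and exactly $N+1$ open arcs of length $2\pi/N$ are needed to cover the circle. $\square$

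## IV. Numerical Example

The following exact computation shows that too few actions can cause divergence. It uses the triangular action sets of [8], constant rotations, and connected undirected graphs with unit weights.

1. There are $N=15$ agents in $\mathbb C$. Agent $j$ starts at $r\omega^j$, where $\omega=e^{2\pi\mathrm i/15}$.
2. The actions of agent $j$, in the global frame, are $0$, $-\omega^j$ and $e^{\pm\mathrm i\pi/3}\omega^j$.
3. In the graph $\mathcal G_s$, $s=0,\dots,4$, the three agents $j\equiv s\pmod 5$ are hubs. The hubs are joined to one another, and hub $j$ is also joined to $j\pm1$ and $j\pm2$.
4. The five graphs are used cyclically, each for an arbitrary fixed time $\tau$, and $r\ge\max\{120\tau,4\}$.

Measure angles at agent $j$ from $\omega^j$. Outside $\mathbb B_1$, the Voronoi cells of its actions are separated by the rays at $0^\circ$ and $\pm120^\circ$.

In the initial configuration, the signal of a hub has angle $180^\circ$ and length above $3r$. The signal of any other agent has angle $\pm102^\circ$ or $\pm114^\circ$ and length above $0.41r$. Its distance from the separating rays is at least $2r\sin24^\circ\sin6^\circ>0.085r$.

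During one cycle, each agent moves at most $5\tau$. For each graph, this changes a hub's signal by at most $60\tau\le r/2$, and any other signal by at most $10\tau<0.084r$. All signals therefore remain in their cells.

Within the cycle, each agent is a hub once and has its hub on each side twice. Its displacement is

$$
\tau\big(2e^{\mathrm i\pi/3}+2e^{-\mathrm i\pi/3}-1\big)\omega^j=\tau\omega^j .
$$

By induction, $x_j(5n\tau)=(r+n\tau)\omega^j$ for all $n$. The group spreads out linearly in time, although each of the five graphs gives practical consensus on its own. By Proposition 1, sixteen equally spaced unit actions would bring the same agents to consensus in finite time.

## V. Conclusion

We determined the minimal number of actions for consensus by a common memoryless rule, on strongly connected switching graphs, when the attitudes are unknown and may drift. It equals the covering number of the sphere at radius $\pi/N$, and nearest-neighbor control attains it. For constant attitudes we determined the order $N^{m-1}$, but not the exact value. That value remains open, as do the corresponding lower bounds for agents with different rules or with memory.
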